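# Congestion Control Within the Round Trip: Sharp Limits on Multiplicative Time-Varying Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal, Alizadeh and Anderson bound the tradeoff between queuing delay and underutilization for senders that act once per round trip. They derive a memoryless optimal control law and leave continuous time open. We study their multiplicative i.i.d. link model with a fluid queue, continuous control, and explicit feedback that is one round trip old.

Suppose the capacity factor $X$ over one round trip satisfies $X\le e^g$ and $E[1/X]\le1$. Then no protocol beats their bound by a factor larger than $g^2/(g-1+e^{-g})$. This factor is best possible for every $g>0$, and it tends to $2$ as $g\to0$.

We then run their control law continuously, with gain $\beta$ on the queue. In the limit of slowly varying links, its worst-case ratio to the optimum is exactly $2/\beta$ for $\beta\le1/e$. The ratio is infinite for every larger gain, including the gain $\beta=1$ that is optimal in discrete time. In the same limit, monotone scale-invariant memoryless laws lose a worst-case factor of at least $3$, and we find an optimal law for links that change once per round trip.

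## 1 Introduction

A sender on a wireless path chooses its rate from reports that are one round trip time (RTT) old. If capacity has fallen in the meantime, a queue forms. If it has risen, capacity goes unused.

Goyal, Alizadeh and Anderson [1] turned this observation into a theory. In their Multiplicative I.I.D. Factors (MIF) model, time advances in whole RTTs, and each step multiplies the capacity $\mu$ by an independent copy of a random variable $X$. They bound the delay and underutilization of every causal protocol. They also show that the optimal rate has the form

$$s(t)=\big(C\mu(t-1)-\beta Q(t-1)\big)^+ \tag{1}$$

with $\beta=1$, where $Q$ is the queue length and time is measured in RTTs. Two design rules follow: ignore earlier sending rates, and keep $\beta=1$ while tuning $C$.

Real senders can act on every acknowledgement, and real queues fill and empty within an RTT. For this setting, [1] proves that (1) is stable once capacity stops changing, and leaves the performance analysis as future work. We ask how far finer control can improve on their bound, and how much of their control law survives.

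### 1.1 Key Findings

The cost of a protocol is $w$ times its mean queuing delay plus its mean underutilization. Let $B(w)$ be the bound of [1] on this cost, and let $\mathrm{OPT}(w)$ be the optimal cost in continuous time. A link is $\varepsilon$-slow if $e^{-\varepsilon}\le X\le e^\varepsilon$.

**The limit on improvement (§4.1, §4.2):** If $X\le e^g$ and $E[1/X]\le1$, then

$$\mathrm{OPT}(w)\ge\kappa(g)B(w),\qquad \kappa(g)=\int_0^1ve^{-g(1-v)}\,dv=\frac{g-1+e^{-g}}{g^2}.$$

Capacity may change any number of times per RTT, and drops need not be bounded. The constant is sharp for every $g>0$ and $w>0$. If $E[1/X]>1$, the bound holds after division by $E[1/X]$.

**An optimal law (§4.3):** On an $\varepsilon$-slow link that changes once per RTT, the optimal cost is $(1+O(\varepsilon))\int_0^1B(w\theta)\,d\theta$. A sender achieves this by pausing at the start of each round and then ramping up.

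**The price of having no memory (§5):** As $\varepsilon\to0$, the worst-case ratios to $\mathrm{OPT}$ on $\varepsilon$-slow links are as follows. The free parameters of each law may be tuned to the link and to $w$.

| Control law, run continuously | Worst-case ratio |
|---|---|
| Law (1) with $0<\beta\le1/e$ | exactly $2/\beta$ |
| Law (1) with $\beta>1/e$, including $\beta=1$ | $\infty$ |
| $s=\mu\,\psi(Q/\mu)$ on delayed feedback, $\psi$ nonincreasing | between $3$ and $2e$ |

## 2 Related Work

**Bounds for time-varying links:** The closest work is [1], from which we take the link model, the metrics and the law (1). Our results concern the extension to continuous time and do not contradict its discrete-time theorems. Teigen [3] explains why capacity drops force latency spikes under end-to-end control, but does not determine the average-cost tradeoff.

**Delayed feedback:** ABC [2] computes a target rate similar to (1) and is proved stable for gains below $3/2$. It is classical that solutions of $x'(t)=-\beta x(t-1)$ must oscillate when $\beta>1/e$ [4]. That threshold has been used in congestion control [5] and in production control [6]. Our contribution is to show that it separates bounded from unbounded cost ratios against all causal protocols, and to compute the ratio. Compensating for data in flight, as Proposition 2 does, is the idea behind the Smith predictor [7].

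**Inventory theory:** Our problem is a lost-sales inventory problem with a lead time, with the queue as stock and capacity as demand. Optimal orders in such problems depend on outstanding orders [8]. Bounding the cost by a newsvendor problem over one lead time is a known technique [9], and the first step in our proof of Theorem 1 is of this kind.

Levi, Janakiraman and Nagarajan [10] give a 2-approximate policy for discrete-time models that include multiplicative demand. For continuous review with Poisson demand, Xin [11] gives a 1.79-approximation and Hu [12] a tight $\sqrt2$ guarantee for base stock. These results use unnormalized costs and policies that track outstanding orders. They do not compare the optimum with $B(w)$ or analyze memoryless laws.

## 3 Preliminaries

**Model.** The unit of time is the base RTT. The capacity $\mu(t)$ is right-continuous and equals $1$ for $t\le0$. On an *MIF link with $D$ changes per RTT*, it is multiplied by i.i.d. positive factors at times $1/D,2/D,\dots$. The link of [1] is the case $D=1$. We also allow $D=\infty$, meaning that $\log\mu$ is a Lévy process.

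For $t\ge1$, the ratio $X(t)=\mu(t)/\mu(t-1)$ has the law of $X:=\mu(1)$. We assume that $X$ is not constant and that $E[1/X]<\infty$. Unlike [1], we allow $X$ to have atoms. Let $\mathcal F_t$ contain the link's history up to time $t$ and the protocol's independent random seed. With $m=\max(1,E[1/X])$,

$$E[\mu(u)/\mu(t)\mid\mathcal F_u]\le m\qquad(0\le t-u\le1). \tag{2}$$

A link is *$\varepsilon$-slow* if $D<\infty$ and $e^{-\varepsilon}\le X\le e^\varepsilon$. Each factor then lies in $[e^{-\varepsilon/D},e^{\varepsilon/D}]$, so

$$\mu(u)/\mu(t)\le e^\varepsilon\qquad(|t-u|\le1). \tag{3}$$

Data reaches the queue at rate $s(t)\ge0$. The queue is empty for $t\le0$, and afterwards

$$Q'=s-\mu+\ell,\qquad \ell=(\mu-s)^+\mathbf 1\{Q=0\} \tag{4}$$

almost everywhere. Here $\ell$ is the unused capacity. Equivalently, $\int_0^t\ell=\max_{0\le u\le t}\int_0^u(\mu-s)$.

**Metrics.** Following [1], queuing delay is $q=Q/\mu$ and underutilization is $U=\ell/\mu$. For integers $N\ge1$, define

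$$\bar q_N=\frac1N E\int_0^Nq,\qquad \bar U_N=\frac1NE\int_0^NU,\qquad J_w=\limsup_{N\to\infty}\,(w\bar q_N+\bar U_N).$$

**Algorithms.** A protocol is *causal* if $s$ is jointly measurable and locally integrable, and $s(t)$ is $\mathcal F_{t-1}$-measurable. For $w>0$, $\mathrm{OPT}(w)$ is the infimum of $J_w$ over causal protocols.

**The discrete-time bound.** Put $x(b)=E(b/X-1)^+$ and $y(b)=E(1-b/X)^+$. The bound of [1] is the curve $b\mapsto(x(b),y(b))$. We describe it by

$$B(w)=\min_{b\ge0}\,\big(wx(b)+y(b)\big).$$

This function is positive and concave, so $B(\theta w)\ge\theta B(w)$ for $0<\theta\le1$.

We will use the standard dual of this minimization. Let $\tilde P$ be the probability measure with density proportional to $1/X$. Breaking ties at atoms by independent randomization, write $X=\tilde F^{-1}(V)$, where $V$ is uniform on $(0,1)$ under $\tilde P$ and $\tilde F^{-1}$ is the quantile function under $\tilde P$. Define

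$$b_w=\tilde F^{-1}\Big(\frac1{1+w}\Big),\qquad \phi_w=\begin{cases}1,&V>1/(1+w),\\-w,&\text{otherwise.}\end{cases}$$

**Lemma 1.** *$E[\phi_w/X]=0$, and $E\phi_w=B(w)=wx(b_w)+y(b_w)$.*

*Proof.* The first identity says $\tilde E\phi_w=0$, which holds because $V$ is uniform under $\tilde P$. Hence $E\phi_w=E[\phi_w(1-b/X)]\le wx(b)+y(b)$ for every $b$, with equality at $b=b_w$. ∎

## 4 The MIF Model in Continuous Time

We first bound every causal protocol. We then show that the bound is sharp and solve the slowly varying case with $D=1$.

### 4.1 Performance Bound

Let $X_\theta=\mu(\theta)$, where $\theta\in\{0,1/D,\dots,1\}$, or $\theta\in[0,1]$ if $D=\infty$. Define

$$\rho_\theta=X_\theta-1-\log X_\theta\ge0,\qquad \omega=\sup_\theta E[\rho_\theta/X].$$

**Theorem 1.** *Consider any MIF link, causal protocol, weight $w>0$ and integer $N\ge1$.*

*(a) If $X\le e^g$ with $g\ge0$, then*
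$$w\bar q_N+m\bar U_N\ge(1-1/N)\,\kappa(g)B(w).$$
*In particular, $\mathrm{OPT}(w)\ge\kappa(g)B(w)/m$.*

*(b) If $\omega<\infty$, then, even for unbounded $X$,*
$$w\bar q_N+m\bar U_N\ge(1-1/N)\big(\tfrac12B(w)-(1+w)\omega\big).$$

Part (b) covers diffusive links. If $\log\mu$ is a Brownian motion with volatility $\sigma\to0$ and drift $O(\sigma)$, and $w$ is fixed, then $B(w)=\Theta(\sigma)$ and $\omega=O(\sigma^2)$.

#### 4.1.1 Proof

Write $\phi(X)=E[\phi_w\mid X]$. The function $\phi$ equals $-w$ below $b_w$, equals $1$ above $b_w$, and is nondecreasing. By Lemma 1, $E[\phi(X)/X]=0$ and $E\phi(X)=B(w)$. Define

$$G(\theta)=E[\phi(X)X_\theta/X].$$

Thus $G(0)=0$ and $G(1)=B(w)$. The next lemma controls the values in between.

**Lemma 2.** *Under (a), $G(\theta)\ge\theta e^{-g(1-\theta)}B(w)$. Under (b), $G(\theta)\ge\theta B(w)-(1+w)\omega$.*

*Proof.* First let $D<\infty$ and $\theta=j/D$ with $j\ge1$.

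(a) Divide the $D$ factors of $X$ by $e^{g/D}$ to obtain $z_1,\dots,z_D\in(0,1]$. They remain i.i.d. under $\tilde P$. Let $\Pi_j$ be the average of $\prod_{i\in S}z_i$ over all $j$-element sets $S$. Then

$$\frac{\partial}{\partial z_i}\Big(\frac{\Pi_j}j-\frac{\Pi_D}D\Big)=\frac1D\Bigg(\binom{D-1}{j-1}^{-1}\sum_{|S|=j-1,\ i\notin S}\ \prod_{k\in S}z_k-\prod_{k\ne i}z_k\Bigg)\ge0.$$

Harris's inequality [13] states that bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance. Since $\tilde E\phi(X)=0$, it gives

$$\tilde E\big[\phi(X)(\Pi_j/j-\Pi_D/D)\big]\ge0.$$

By symmetry, $E[\phi(X)\Pi_j/X]=e^{-g\theta}G(\theta)$. Therefore $e^{-g\theta}G(\theta)/j\ge e^{-g}B(w)/D$, as required.

(b) Symmetry also gives $E[\phi(X)(\log X_\theta-\theta\log X)/X]=0$. These terms are integrable because $|\log X_\theta|\le1+\rho_\theta$. Together with $E[\phi(X)/X]=0$, this yields

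$$G(\theta)-\theta B(w)=E[\phi(X)(\rho_\theta-\theta\rho_1)/X]\ge-(1+w)\omega.$$

If $D=\infty$, splitting $[0,1]$ into equal intervals proves both claims for rational $\theta$. The variables $X_\theta/X$ are continuous in probability and have continuous means. By Scheffé's lemma they are continuous in $L^1$, so $G$ is continuous and the claims extend to all $\theta$. ∎

Now fix $t\ge1$. The data available during $[t-1,t]$ is $a=Q(t-1)+\int_{t-1}^ts$, which is $\mathcal F_{t-1}$-measurable. By (4),

$$\int_{t-1}^t\mu-a=\int_{t-1}^t\ell-Q(t).$$

Multiply by $\phi(X(t))/\mu(t)$ and take expectations. We may assume $Eq(t)<\infty$, and then (2) and the identity make every term integrable. The term containing $a$ vanishes, because $X(t)$ is independent of $\mathcal F_{t-1}$ and $E[\phi(X)/X]=0$. Using $-w\le\phi\le1$ and (2), we get

$$wEq(t)+m\int_{t-1}^tEU(u)\,du\ \ge\ \int_0^1G(\theta(t,v))\,dv. \tag{5}$$

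Here $\theta(t,v)$ is the number of change times in $(t-1,t-1+v]$, divided by $D$. If $D=\infty$, it equals $v$. In either case its average over $t\in[1,N]$ is $v$.

Integrate (5) over $t\in[1,N]$ and apply Lemma 2. Part (b) follows directly. Part (a) follows from Jensen's inequality, since $\theta e^{-g(1-\theta)}$ is convex on $[0,1]$. ∎

### 4.2 Can the Bound Be Reached?

The constant $\kappa(g)$ is approached on links whose capacity grows steadily and suffers rare small drops.

**Proposition 1.** *For every $g>0$ and $w>0$, there are MIF links with $X\le e^g$ and $m=1$ for which $\mathrm{OPT}(w)/B(w)$ is arbitrarily close to $\kappa(g)$.*

*Proof.* See Appendix A.1. ∎

For slow links there is also a simple upper bound. The sender remembers its earlier targets and subtracts each overshoot exactly once.

**Proposition 2.** *On an $\varepsilon$-slow link with $\varepsilon\le1/4$, fix $b\in[e^{-\varepsilon},e^\varepsilon]$. Let $r(t)=b\mu(t-1)-\mu(t)$ for $t\ge0$, and $r(t)=0$ earlier. The law*
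$$s(t)=b\mu(t-1)-r(t-1)^+$$
*is nonnegative and has $J_w\le m(w+m-1)x(b)+y(b)$.*

*Proof.* See Appendix A.2. ∎

If such a link also has $m=1$, then $\kappa(\varepsilon)B(w)\le\mathrm{OPT}(w)\le B(w)$ for every $w$ and every finite $D$.

### 4.3 An Optimal Law for One Change per Round Trip

When $D=1$, call $[n,n+1)$ round $n$. A causal sender can compute $Q(n)$ in time for this round, but does not learn $\mu(n)$ in time. Excess data arriving at time $n+\theta$ waits for only the remaining $1-\theta$ of the round. This suggests using the weight $w(1-\theta)$ at that instant.

The *pause-and-ramp law* has nominal rate $b_{w(1-\theta)}\,\mu(n-1)$ at time $n+\theta$. In each round it sends nothing until the integral of the nominal rate reaches $Q(n)$. It then follows the nominal rate.

**Theorem 2.** *Let $D=1$ and $\bar B(w)=\int_0^1B(w\theta)\,d\theta$. Then $\mathrm{OPT}(w)\ge\bar B(w)$. If the link is $\varepsilon$-slow with $\varepsilon\le1/4$, the pause-and-ramp law has $J_w\le(1+O(\varepsilon))\bar B(w)$, with an absolute implied constant.*

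*Proof.* Consider a round $n\ge1$. Shift it to $[0,1)$ and rescale so that $\mu(n-1)=1$. The capacity is then $X$, which is independent of $Q(0)$ and of the rates used in the round. The round costs $X^{-1}\int_0^1(\ell+wQ)$. Write $w_\theta=w(1-\theta)$.

*Lower bound.* Let $\tau$ be the first $\theta$ with $V\le1/(1+w_\theta)$. Then $\phi_{w_\theta}$ equals $1$ before $\tau$ and $-w_\theta$ from $\tau$ on. By (4),

$$\int_0^\tau\ell\ge\int_0^\tau(X-s)-Q(0),\qquad \int_\tau^1Q\ge(1-\tau)Q(\tau)+\int_\tau^1(1-\theta)(s-X)\,d\theta.$$

Use both inequalities if $\tau>0$, and only the second if $\tau=0$. In either case,

$$\int_0^1(\ell+wQ)\ge\int_0^1\phi_{w_\theta}\,(X-s(\theta))\,d\theta-\phi_wQ(0).$$

Divide by $X$ and take the expectation conditional on the past. By Lemma 1, the terms in $s$ and $Q(0)$ vanish, and what remains is $\bar B(w)$.

*Upper bound.* Let $a^*(\theta)=\int_0^\theta b_{w_u}\,du$. Consider a reference queue $Q^*$ that starts empty and has cumulative input $a^*$. Its input rate is nondecreasing. Its unused capacity is therefore $(X-b_{w_\theta})^+$, and $Q^*(\theta)=\int_0^\theta(b_{w_u}-X)^+du$. Its expected cost is

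$$\int_0^1\big(y(b_{w_\theta})+w_\theta\, x(b_{w_\theta})\big)\,d\theta=\bar B(w).$$

The actual cumulative input, including the initial queue, is $a=\max(Q(0),a^*)$. The unused capacity up to time $\theta$ is $\max_{u\le\theta}(Xu-a(u))^+$, which is at most that of the reference queue. Hence $Q\le Q^*+(a-a^*)$.

Suppose $Q(0)\le e^{2\varepsilon}-1$. Since $e^{2\varepsilon}-1\le e^{-\varepsilon}\le a^*(1)$, we have $a(1)=a^*(1)$. The rescaled initial queue of the next round thus satisfies

$$Q(1)/X\le\int_0^1(b_{w_\theta}/X-1)^+d\theta\le e^{2\varepsilon}-1. \tag{6}$$

The same argument applies to round $0$, with $X=1$. By induction, the supposition holds in every round.

Since $a^*$ has slope at least $e^{-\varepsilon}$, the extra cost of a round is at most $\frac12we^{2\varepsilon}Q(0)^2\le O(\varepsilon)\,wQ(0)$. Also, $x(b_v)$ is a supergradient of $B$ at $v$. For rounds $n\ge2$, (6) therefore gives

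$$wEQ(0)\le\int_0^wx(b_v)\,dv\le B(w)\le2\bar B(w).$$

The expected extra cost is thus $O(\varepsilon)\bar B(w)$. ∎

## 5 Memoryless Control Laws

A *monotone memoryless law* has the form

$$s(t)=\mu(t-1)\,\psi(q(t-1)),$$

where $\psi:[0,\infty)\to[0,\infty)$ is nonincreasing. Law (1) is the case $\psi(q)=(C-\beta q)^+$, with $C\ge0$.

For a family $\mathcal L$ of laws, define

$$\mathcal R(\mathcal L)=\lim_{\varepsilon\downarrow0}\ \sup_{\varepsilon\text{-slow links},\ w>0}\ \frac{\inf_{\mathcal L}J_w}{\mathrm{OPT}(w)}.$$

Let $\mathcal L_\beta$ consist of the laws (1) with gain $\beta$ and arbitrary $C$. Let $\mathcal M$ consist of all monotone memoryless laws.

**Theorem 3.** *$\mathcal R(\mathcal L_\beta)=2/\beta$ for $0<\beta\le1/e$, and $\mathcal R(\mathcal L_\beta)=\infty$ for $\beta>1/e$. Moreover, $3\le\mathcal R(\mathcal M)\le2e$.*

A sender that acts continuously keeps seeing a backlog after it has already corrected for it. With a large gain, it overcorrects and leaves the link idle. Preventing this requires a standing queue at all times, even if capacity drops are very rare.

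### 5.1 Performance with a Small Gain

The upper bound holds on individual capacity traces. It allows a general target rate $\lambda(t)$, so it also applies to the prediction-based and state-dependent targets of [1] when they meet the stated conditions.

**Proposition 3.** *Let $0<\beta\le1/e$ and $\varepsilon\le\beta/10$. Let $\mu$ be any measurable trace satisfying (3), and let $e^{-2\varepsilon}\le\lambda/\mu\le e^{2\varepsilon}$. Under the law $s(t)=(\lambda(t)-\beta Q(t-1))^+$,*

$$\int_0^Nq\le\frac{1+O(\varepsilon/\beta)}\beta\int_0^N\Big(\frac\lambda\mu-1\Big)^+,\qquad \int_0^NU\le\big(1+O(\varepsilon/\beta)\big)\int_0^N\Big(1-\frac\lambda\mu\Big)^++\frac1\beta.$$

*Proof.* We first omit the positive part in the law and allow negative rates. Equation (4) still has a unique solution, constructed one RTT at a time. We will check that its rate is in fact positive.

Choose $\alpha\in[\beta,1]$ with $\alpha e^{-\alpha}=\beta$. This is where $\beta\le1/e$ is needed. Put

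$$k(u)=\alpha e^{-\alpha u}\mathbf 1_{[0,1]}(u),\qquad R=Q-k*Q,\qquad r=\lambda-\mu=r^+-r^-.$$

Differentiation gives $(k*Q)'(t)=\alpha R(t)-\beta Q(t-1)$. The delayed term therefore cancels:

$$R'=-\alpha R+r+\ell. \tag{7}$$

Let $\hat R(t)=\int_0^te^{-\alpha(t-u)}r^+(u)\,du$ and $\Delta=\hat R-R$. Then $\Delta(0)=0$ and $\Delta'=-\alpha\Delta+r^--\ell$. Whenever $\Delta<0$, we have $Q\ge R>\hat R\ge0$, so $\ell=0$ and $\Delta'\ge0$. It follows that $\Delta\ge0$ at all times.

*Delay.* We have shown that $Q\le\hat R+k*Q$. By (3), $|\log(\mu(u)/\mu(t))|\le\varepsilon(t-u+1)$ for $u\le t$. Dividing by $\mu(t)$ gives

$$q(t)\le e^\varepsilon\int_0^te^{-(\alpha-\varepsilon)(t-u)}\frac{r^+(u)}{\mu(u)}\,du+e^\varepsilon(k*q)(t).$$

Since $\int k=1-e^{-\alpha}$, both the $L^1$ and the $L^\infty$ norm on $[0,N]$ satisfy

$$\|q\|\le\Gamma\,\|r^+/\mu\|,\qquad \beta\Gamma=\frac{e^\varepsilon}{(1-\varepsilon/\alpha)\big(1-(e^\varepsilon-1)(e^\alpha-1)\big)}=1+O(\varepsilon/\beta).$$

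The $L^1$ bound is the first claim. For $\varepsilon\le\beta/10$ we have $\beta\Gamma\le2$ and $r^+/\mu\le0.1$, so the $L^\infty$ bound gives $\beta q\le0.2$. Thus $\beta Q(t-1)<\lambda(t)$, and the rate is positive.

*Underutilization.* Divide $\Delta(t)=\int_0^te^{-\alpha(t-u)}(r^--\ell)(u)\,du\ge0$ by $\mu(t)$ to get

$$\int_0^te^{-(\alpha+\varepsilon)(t-u)}U(u)\,du\le e^{2\varepsilon}\int_0^te^{-(\alpha-\varepsilon)(t-u)}\frac{r^-(u)}{\mu(u)}\,du.$$

Integrating over $t\in[0,N]$ and using $U\le1$ yields

$$\int_0^NU-\frac1\alpha\le e^{2\varepsilon}\,\frac{\alpha+\varepsilon}{\alpha-\varepsilon}\int_0^N\frac{r^-}\mu,$$

which implies the second claim. ∎

### 5.2 A Link with Rare Drops

Fix $0<\delta\le1/4$ and $0<p\le1/2$. The *rare-drop link* has $D=1$, with $X=1/(1+\delta)$ with probability $p$ and $X=1$ otherwise. We use the weight $w=p$.

This link is $\delta$-slow, and it has $x(1)=p\delta$ and $y(1)=0$. Hence $B(v)\le vp\delta$ for all $v$, and Theorem 2 gives

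$$\mathrm{OPT}(p)\le(1+O(\delta))\,p^2\delta/2. \tag{8}$$

**Proposition 4.** *On the rare-drop link with $\delta$ fixed:*

*(a) $\liminf_{p\to0}\,p^{-2}\inf_{\mathcal M}J_p\ge3\delta/2$.*

*(b) If $0<\beta\le1/e$, then $\liminf_{p\to0}\,p^{-2}\inf_{\mathcal L_\beta}J_p\ge\delta/\beta$.*

*(c) If $\beta>1/e$ and $\delta$ is small enough in terms of $\beta$, then $\inf_{\mathcal L_\beta}J_p\ge cp$, where $c>0$ depends only on $\beta$ and $\delta$.*

The proof examines the response to a single drop. Fix an integer $H\ge3$. A drop at time $n>H$ is *isolated* if there is no other drop in $[n-H,n+H]$. This event, denoted $I_n$, has probability $p(1-p)^{2H}$.

On $I_n$, shift $n$ to $0$ and rescale so that capacity falls from $1+\delta$ to $1$. Define the *defect*

$$\eta_n=\sup_{-2\le t\le1}|Q(t)-\delta t^+|+\int_{-2}^H\ell.$$

The defect is zero when the link stays busy and, until feedback arrives, carries only the queue caused by the drop. Protocols with low cost have small defects on average.

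**Lemma 3.** *There is a constant $K$, depending only on $H$, such that every causal protocol satisfies*
$$\frac1N\sum_{n=H+1}^{N-H}E[\eta_n;I_n]\le K\big(p\sqrt{\bar q_N}+p\bar q_N+\bar U_N\big).$$

*Proof.* See Appendix B.1. ∎

Let $h$ be the continuous function with $h(t)=0$ for $t\le0$ and $h'(t)=\mathbf 1_{[0,1]}(t)-\beta h(t-1)$.

**Lemma 4.** *At an isolated drop with defect $\eta$, the following hold, with $K$ depending only on $\delta$, $\beta$ and $H$.*

*(a) Every law in $\mathcal M$ has $\int_0^3Q\ge3\delta/2-K\eta$.*

*(b) If $\beta\delta\max_{[0,H]}h\le1$, every law in $\mathcal L_\beta$ has $|Q-\delta h|\le K\eta$ on $[0,H]$.*

*Proof.* See Appendix B.2. ∎

**Lemma 5.** *If $0<\beta\le1/e$, then $0\le h\le1$ and $\int_0^\infty h=1/\beta$. If $\beta>1/e$, then $h$ takes a negative value.*

*Proof.* This is the classical oscillation criterion [4]. Appendix B.3 gives a proof. For $\beta=1$, direct integration gives $h(3)=-1/3$. ∎

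*Proof of Proposition 4.* Set $A=3\delta/2$ in case (a) and $A=\delta\int_0^Hh$ in case (b). By Lemmas 4 and 5, each isolated drop contributes at least $A-O(\eta_n)$ to $\int q$. The windows $[n,n+H]$ of different isolated drops are disjoint. Lemma 3 therefore gives

$$\bar q_N\ge(1-2H/N)\,p(1-p)^{2H}A-O\big(p\sqrt{\bar q_N}+p\bar q_N+\bar U_N\big).$$

Suppose $J_p\le p^2A$. For large $N$ we then have $\bar q_N\le2pA$ and $\bar U_N\le2p^2A$, so the error term is $O(p^{3/2})$. In all cases, therefore, $J_p\ge p^2(A-O(\sqrt p))$, uniformly over the family. This proves (a). Letting $H\to\infty$ proves (b).

For (c), choose $t_*$ with $h(t_*)<0$. Take $H\ge t_*$, and take $\delta$ small enough for Lemma 4(b). Since $Q(t_*)\ge0$, every isolated drop has defect at least $\delta|h(t_*)|/K$. Also $P(I_n)\ge4^{-H}p$.

By Lemma 3, for large $N$ the quantity $\sqrt{\bar q_N}+\bar q_N+\bar U_N/p$ is at least a positive constant independent of $p$ and $C$. The same is then true of $\bar q_N+\bar U_N/p$. Multiplying by $p$ proves (c). ∎

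### 5.3 Proof of Theorem 3

Let $\beta\le1/e$. Apply Proposition 3 with $\lambda(t)=b_w\mu(t-1)$ to obtain

$$J_w\le\big(1+O(\varepsilon/\beta)\big)\big(wx(b_w)/\beta+y(b_w)\big)\le\big(1+O(\varepsilon/\beta)\big)B(w)/\beta.$$

Theorem 1 gives $\mathrm{OPT}(w)\ge e^{-\varepsilon}\kappa(\varepsilon)B(w)$, and $\kappa(\varepsilon)\to1/2$. Hence $\mathcal R(\mathcal L_\beta)\le2/\beta$. Taking $\beta=1/e$ gives $\mathcal R(\mathcal M)\le2e$.

For the three lower bounds, divide the bounds of Proposition 4 by (8). Let $p\to0$, and then let $\delta\to0$. ∎

## 6 Implications

**Finer control has bounded value:** If capacity at most doubles in an RTT and $E[1/X]\le1$, no pacing or windowing scheme in this model beats the bound of [1] by more than $1/\kappa(\log2)<2.49$. Larger gains require something the model excludes, such as faster feedback or predictable capacity.

**Stability is too weak a test for the queue gain:** The gain $\beta=1$ is stable [1]. Yet on the rare-drop link it costs $\Omega(1/p)$ times the optimum, whatever $C$ is. On slow links, the advice in [1] to fix $\beta$ and tune $C$ remains sound up to a constant factor, but the best fixed gain in the worst case is $1/e$.

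**Memory matters:** On the rare-drop link with small $\delta$ and $p$, every monotone memoryless law costs at least about $\frac32p^2\delta$. The law of Proposition 2 costs at most about $p^2\delta$, and pause-and-ramp costs at most about $\frac12p^2\delta$.

## 7 Discussion

**Scope.** These are results about a fluid model, and we have not evaluated them on cellular traces. Theorem 1 uses independent, identically distributed factors, and we do not claim it for general Markov links. The infinite ratio in Theorem 3 comes from two-point distributions and weights $w\to0$, that is, from objectives that demand nearly full utilization. It concerns (1) applied continuously, rather than sampled once per round in step with the link.

**Open questions.** We have not determined where $\mathcal R(\mathcal M)$ lies in $[3,2e]$. We also do not know the exact optimum for a given link with $D>1$, or whether the factor $m$ in Theorem 1 is needed.

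## 8 Conclusion

On MIF links with $X\le e^g$ and $E[1/X]\le1$, control within the round trip can improve on the bound of Goyal, Alizadeh and Anderson by a factor approaching $1/\kappa(g)$, and by no more. Their control law is more sensitive to the change of model. Run continuously on slowly varying links, it has a bounded worst-case ratio exactly when its queue gain is at most $1/e$, and its best ratio is $2e$.

## A Proofs for Section 4

### A.1 Proof of Proposition 1

Let $\mu(t)=e^{gt}(1+\delta)^{-Z(t)}$, where $Z$ is a Poisson process of rate $p$, with $\delta\le1$ and $7p\le2g$. Then $X\le e^g$, and $E[\mu(u)/\mu(t)]=e^{(p\delta-g)(t-u)}$ for $0\le u\le t$. In particular, $m=1$.

At $b=e^g$, the convex function $wx(b)+y(b)$ has positive right derivative. Its left derivative is $e^{-g}\big(w(e^{p\delta}-e^{-p})-e^{-p}\big)$, which is negative for small $p$. For such $p$,

$$B(w)=w(e^{p\delta}-1)\ge wp\delta.$$

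Let $M(t)=\int_0^t\mu$ and $\gamma=(e^g-1)/g$. Define the optimistic forecast

$$\hat M(t)=M(t-1)+\gamma\mu(t-1)\quad(t\ge1),\qquad \hat M(t)=\int_0^te^{gu}\,du\quad(0\le t\le1).$$

Let the cumulative input $A(t)$ be the running maximum of $\hat M$. The forecast is piecewise smooth and jumps only downward, so this defines a causal nonnegative rate. Since $A\ge\hat M\ge M$, no capacity is unused, and $Q=(\hat M-M)+(A-\hat M)$.

For $t\ge1$, the first part satisfies

$$E\frac{\hat M(t)-M(t)}{\mu(t)}=\int_0^1e^{-g(1-v)}\big(e^{p\delta}-e^{p\delta(1-v)}\big)\,dv\le e^{p\delta}p\delta\,\kappa(g).$$

For the second part, let $z(t)=(A(t)-\hat M(t))/\mu(t-1)$, so that $z(1)=0$. Between jumps, $z'=-e^g-gz$ while $z>0$. At rate $p$, $z$ jumps to $(1+\delta)z+\gamma\delta$. The drift of $z^2$ is therefore at most

$$-2z-2gz^2+p(7z^2+2\gamma^2\delta^2)\le-2z+2p\gamma^2\delta^2.$$

Since $z^2\ge0$, the time average of $Ez$ is at most $p\gamma^2\delta^2$. Moreover, $E[(A(t)-\hat M(t))/\mu(t)]=Ez(t)\,E[1/X]\le Ez(t)$. Hence

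$$\mathrm{OPT}(w)/B(w)\le e^{p\delta}\kappa(g)+\gamma^2\delta.$$

Let $p,\delta\to0$ and compare with Theorem 1. ∎

### A.2 Proof of Proposition 2

The rate is nonnegative because $r^+\le(e^{2\varepsilon}-1)\mu\le b\mu$. Put $\hat Q(t)=\int_{t-1}^tr^+$. Then

$$\int_0^t(\mu-s)=\int_0^tr^--\hat Q(t).$$

The maximum formula after (4) gives $\int_0^t\ell\le\int_0^tr^-$. Thus $\Delta(t):=\int_0^t(r^--\ell)=\hat Q(t)-Q(t)$ lies in $[0,\hat Q(t)]$.

For $u\ge1$ we have $E[r^+(u)/\mu(u)]=x(b)$ and $E[r^-(u)/\mu(u)]=y(b)$. For $t\ge2$, (2) gives $E[\hat Q(t)/\mu(t)]\le mx(b)$, and the same holds with $\mu(t-)$ in place of $\mu(t)$. In particular, $\limsup\bar q_N\le mx(b)$.

Summing over the change times $\tau\le N$,

$$0\le\frac{\Delta(N)}{\mu(N)}=\int_0^N\frac{r^--\ell}\mu+\sum_\tau\frac{\Delta(\tau)}{\mu(\tau-)}\Big(\frac{\mu(\tau-)}{\mu(\tau)}-1\Big).$$

The last factor in each summand is independent of the past and has mean at most $m^{1/D}-1\le(m-1)/D$. There are $D$ summands per RTT. Taking expectations gives $\limsup\bar U_N\le y(b)+m(m-1)x(b)$. ∎

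## B Proofs for Section 5

### B.1 Proof of Lemma 3

On $I_n$, compare the actual run with the run in which the drop at $n$ is deleted and all other randomness is unchanged. Write $Q^\circ$ and $\ell^\circ$ for the latter run, in the same units. The queues agree up to time $0$, and the input rates agree before time $1$. Hence, on $[-2,1]$,

$$|Q(t)-\delta t^+|\le Q^\circ(t)+\int_0^1(\ell+\ell^\circ).$$

Let $S=\int_{-2}^2Q^\circ$. The queue $Q^\circ$ falls at rate at most $2$. If its maximum on $[-2,1]$ is $M$, then $S\ge\min(M^2/4,M/2)$. Therefore

$$\eta_n\le2\sqrt S+2S+\int_0^1\ell^\circ+2\int_{-2}^H\ell.$$

On these windows the capacities lie in $[1,2]$, so $Q^\circ\le2q^\circ$, $\ell^\circ\le2U^\circ$ and $\ell\le2U$.

For any nonnegative functional $Y$ of a run, let $Y^\circ$ be its value on the modified run. Then

$$E[Y^\circ;I_n]\le p\,E[Y\mid\text{no drop at }n]\le2p\,EY.$$

In the original time coordinates, put $q_n=E\int_{n-2}^{n+2}q$ and $U_n=E\int_{n-2}^{n+H}U$. The bounds above and Jensen's inequality give

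$$E[\eta_n;I_n]=O\big(p\sqrt{q_n}+pq_n+U_n\big).$$

Sum over $n$. Each time belongs to $O(H)$ windows, so one more application of Jensen's inequality finishes the proof. ∎

### B.2 Proof of Lemma 4

**(a)** For $t\in[0,2]$, let $d(t)=1-\psi(Q(t))$ and $F(t)=\int_0^td$. Thus $d\le1$, and $d$ is a nondecreasing function of $Q$. By (4) and the definition of $\eta$,

$$|Q(1+t)-\delta+F(t)|\le\eta,\qquad\text{and hence}\qquad F(t)\le\delta+\eta. \tag{9}$$

Put $\zeta=2\eta/\delta$ and $\zeta'=(3\eta+\zeta)/\delta$. We may assume $\zeta'<1$, since otherwise the claim holds for large enough $K$. If $t,t'\in[0,1]$ and $t'\ge t+\zeta$, then $Q(t')\ge Q(t)$, so $d(t')\ge d(t)$.

We first show that

$$F(\theta)\le\delta\theta+\eta+\zeta\qquad(0\le\theta\le1). \tag{10}$$

This is clear if $F(\theta)\le\zeta$. Otherwise $\theta>\zeta$ and $F(\theta-\zeta)\ge F(\theta)-\zeta>0$. On $[\theta,1]$, the function $d$ is at least its average over $[0,\theta-\zeta]$, and hence at least $(F(\theta)-\zeta)/\theta$. Thus $\delta+\eta\ge F(1)\ge(F(\theta)-\zeta)/\theta$, which gives (10).

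For $0\le u\le1-\zeta'$, (9) and (10) imply

$$Q(1+u)\ge\delta(1-u-\zeta')+\eta\ge Q(1-u-\zeta').$$

So $d(1+u)\ge d(1-u-\zeta')$. For $0\le\theta\le1-\zeta'$, integrating this over $u\in[\theta,1-\zeta']$ gives

$$F(2-\zeta')-F(1+\theta)\ge F(1-\theta-\zeta')\ge F(1-\theta)-\zeta'.$$

By (9), $F(1-\theta)+F(1+\theta)\le\delta+\eta+\zeta'$, and therefore

$$Q(2-\theta)+Q(2+\theta)\ge\delta-3\eta-\zeta'.$$

Integrating over $\theta\in[0,1-\zeta']$ gives $\int_1^3Q\ge\delta-O(\eta)$. Finally, $\int_0^1Q\ge\delta/2-\eta$.

**(b)** On $[-1,0)$, the rate $s$ differs from $C(1+\delta)$ by at most $\beta\eta$. By (4), its integral over that interval differs from $1+\delta$ by at most $2\eta$. Hence $|C-1|\le(2+\beta)\eta$.

On $[1,H]$, the hypothesis on $\delta$ lets us write

$$Q'(t)=(C-\beta Q(t-1))^+-1+\ell(t),\qquad \delta h'(t)=(1-\beta\delta h(t-1))^+-1.$$

Let $\Delta_j=\sup_{[0,j]}|Q-\delta h|$. Since $h(t)=t$ on $[0,1]$, we have $\Delta_1\le\eta$. The positive part is 1-Lipschitz, so

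$$\Delta_{j+1}\le(1+\beta)\Delta_j+(3+\beta)\eta\qquad(1\le j<H).$$

Thus $\Delta_H\le K\eta$. ∎

### B.3 Proof of Lemma 5

Let $\beta\le1/e$, and take $\alpha$ and $k$ as in Proposition 3. As in (7), $R=h-k*h$ solves $R'=-\alpha R+\mathbf 1_{[0,1]}$. So $R\ge0$ and $\int R=1/\alpha$. Since $\int k=1-e^{-\alpha}<1$,

$$h=\sum_{j\ge0}k^{*j}*R\ge0,\qquad \int_0^\infty h=\frac{e^\alpha}\alpha=\frac1\beta.$$

Nonnegativity makes $h$ nonincreasing after time $1$, so $h\le h(1)=1$.

Now let $\beta>1/e$, and suppose that $h\ge0$. Then $h$ is bounded, and for $z>0$ its Laplace transform is

$$\int_0^\infty e^{-zt}h(t)\,dt=\frac{1-e^{-z}}{z\,(z+\beta e^{-z})}.$$

The right side has no real singularity: the one at $0$ is removable, and $z+\beta e^{-z}\ge1+\log\beta>0$. Landau's theorem [14, Chapter II, §5] states that the Laplace transform of a nonnegative function is singular at its abscissa of convergence whenever that abscissa is finite. The identity therefore holds for every real $z$.

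As $z\to-\infty$, the right side tends to $0$. The left side is at least $\int_0^1t\,dt=1/2$, which is a contradiction. ∎
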